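# Sharp Limits for Likelihood-based Prediction with Exchangeable Random Effects in Regression with Many Categorical Predictors

Claude

*Autonomous unpublished manuscript*

> Pseudo mixed model prediction estimates a regression mean from $N$ observations by treating $K$ fixed combinations of categorical effects as normal random effects. We determine how far its maximum risk can be lowered by a better random-effects model. The answer depends on the entropy $\mathcal H$ of the rounded log group sizes, which can be as large as $\log\log(N/K)$. Suppose that the true group effects are unrestricted, the errors are i.i.d. with finite variance, the continuous predictors satisfy the usual design condition, and $\mathcal H\to\infty$. Then every exchangeable working model that contains the zero mean and is fitted by maximum likelihood has maximum risk at least $\{2-o(1)\}\mathcal H$ times that of least squares. If up to $K/\log^2K$ further fixed or random effects are allowed, the bound holds with 2 replaced by $2\{1-(\log 2)^2\}\approx1.039$. Both constants are attained by nonparametric maximum likelihood, the second after adding one explicit regressor.

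## 1 Introduction

Random effects have long served as a device for shrinking a large number of estimates (e.g., Robinson 1991). Sun, Zhang and Jiang (2024), hereafter SZJ, apply this device to regression with many categorical predictors and their interactions. They group the observations by their combination of categories and act as if the $K$ group effects were a normal sample. The regression mean is then estimated by the empirical best linear unbiased predictor (EBLUP), with parameters fitted by maximum likelihood (ML). As the true effects are fixed, the method is called pseudo mixed model prediction (PMMP). SZJ prove that a regularized version is consistent when the coefficients are bounded and the smallest group size, $n_*$, tends to infinity.

Since the normal model is only a working model, one is free to change it. One could use a heavy-tailed distribution, a mixture, or the nonparametric ML estimator (NPMLE; Kiefer and Wolfowitz 1956, Laird 1978). One could also move some main effects and interactions into the fixed part, as SZJ suggest in their Section 8, or give them their own variance components. We ask what the best of these modifications can achieve.

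Earlier work gives partial answers.

- For equal variances, Jiang and Zhang (2009) show that the NPMLE nearly matches the best separable rule for fixed means.
- For unequal variances, the guarantees of Jiang (2020) and Soloff, Guntuboyina and Sen (2021) assume that the effects really are i.i.d. Ignatiadis and Kankanala (2026, Remark 2) explain why this literature avoids fixed effects.
- Chen (2022) shows that a common prior can perform poorly when precision predicts the effect. He also proves a worst-case bound for a population version of a location-scale method; see also Chen (2023).
- Under normal working models, likelihood fitting is known to be vulnerable to misspecification, and risk-based or minimax alternatives are available (e.g., Jiang, Nguyen and Rao 2011, Xie, Kou and Brown 2012, Tan 2015, Weinstein et al. 2018).

These results concern particular procedures. We know of no lower bound that applies to all working distributions at once.

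Our purpose is to prove two such bounds and to show that both are exact to first order. Let $\mathcal H$ be the entropy of the rounded log group sizes, and suppose that $\mathcal H\to\infty$. Under the conditions of Section 4, the smallest maximum risk of a likelihood-based exchangeable model is about $2\mathcal H$ times the risk of least squares. One additional regressor lowers this factor to $2\{1-(\log2)^2\}\mathcal H$. No choice of up to $K/\log^2K$ additional effects lowers it further.

Section 2 defines the predictors, and Section 3 gives a motivating example. The theorems are stated in Section 4 and applied to factorial designs in Section 5. Section 6 discusses their scope. Complete proofs follow in the Supplementary Materials.

## 2 A general pseudo MMP approach

The true model is
$$
y_{kl}=x_{kl}'b+\alpha_k+\epsilon_{kl},\qquad l=1,\dots,n_k,\quad k=1,\dots,K,
$$
or $y=\theta+\epsilon$ with $\theta=Xb+Z\alpha$. Here $X$ is $N\times p$ with $p$ fixed, $Z$ is the matrix of group indicators, and the intercept is absorbed into $\alpha$. All interactions are allowed, so $\alpha$ is an arbitrary fixed vector in $\mathbb R^K$. A bar denotes a group mean, and $X_w,y_w$ denote $X,y$ centered within groups.

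SZJ measure accuracy by the averaged squared error $N^{-1}|\hat\theta-\theta|^2$. Borrowing a term from Foster and George (1994), define the risk inflation
$$
I(\hat\theta)=\sup_{b,\alpha}\frac{{\rm E}|\hat\theta-\theta|^2}{\sigma^2(K+p)},
$$
where $\sigma^2$ is the error variance. In a design of full rank, the least squares fit $\tilde\theta$ has $I=1$, and it is minimax under normal errors.

Put group $k$ in *size class* $j(k)=\lfloor\log n_k\rfloor$, and let $\pi_j$ be the proportion of groups in class $j$. Define
$$
\ell_k=\log\frac1{\pi_{j(k)}},\qquad \mathcal H=\frac1K\sum_{k=1}^K\ell_k=\sum_j\pi_j\log\frac1{\pi_j}.
$$
The mean of $j(k)$ is at most $\log(N/K)$, and the geometric distribution maximizes entropy for a given mean. Hence
$$
\mathcal H\le\log K,\qquad \mathcal H\le1+\log\{1+\log(N/K)\}.\tag{1}
$$

Let $\mathcal V$ be a nonrandom subspace of $\mathbb R^N$ that contains the column space ${\rm col}(X)$. A *working law* $P$ is the distribution of
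$$
t=v+Za,\qquad v\in\mathcal V,
$$
where $v$ has any distribution and $a_1,\dots,a_K$ are exchangeable given $v$. Thus $v$ may consist of fixed effects, random effects, or both. With working error variance $R$, the likelihood and the predictor are
$$
L(P,R)=R^{-N/2}\int e^{-|y-t|^2/(2R)}P(dt),\qquad
\hat\theta=\frac{\int t\,e^{-|y-t|^2/(2\hat R)}\hat P(dt)}{\int e^{-|y-t|^2/(2\hat R)}\hat P(dt)}.\tag{2}
$$
The pair $(\hat P,\hat R)$ may depend on the data in any way. The pseudo EBLUP is the case $v=X\hat b$ with $a_k$ i.i.d. $N(\hat b_0,\hat h\hat R)$.

Write $\delta_0$ for the point mass at $t=0$. Along a sequence of designs with $\mathcal H\to\infty$ and $\dim\mathcal V\le K$, call $\hat\theta$ *likelihood-based* if
$$
\hat R\ge\sigma^2-o_{\rm P}(1),\qquad \hat R\log\frac{L(\hat P,\hat R)}{L(\delta_0,\hat R)}\ge-o_{\rm P}(K\mathcal H)\tag{3}
$$
whenever $\theta=Z\alpha$ and $|\theta|^2=O(K\mathcal H)$. In words, the error variance is not underestimated, and the fitted model does not explain the data much worse than pure noise. Section S1 verifies (3) in two cases.

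(a) $(\hat P,\hat R)$ maximizes $L$ over $\mathcal P\times(0,\infty)$, where $\mathcal P$ is any family of working laws containing $\delta_0$.

(b) $\hat R$ is consistent, and $\hat P$ is a nonrandom working law, such as a hierarchical prior, that gives the ball $\{|t|^2\le K\}$ probability at least $e^{-o(K\mathcal H)}$.

Two predictors will attain our bounds. Consider the working model
$$
y_{kl}=x_{kl}'b+\gamma\sqrt{\ell_k/n_k}+a_k+e_{kl},\qquad a_k\overset{\rm iid}\sim G,\quad e_{kl}\overset{\rm iid}\sim N(0,R),\tag{4}
$$
with $G$ unrestricted. Take any fit whose log-likelihood is within $K/2$ of the supremum and which solves the likelihood equations for $b$ and $R$. Denote the predictor (2) by $\hat\theta^{(1)}$ when $\gamma$ is held at zero, and by $\hat\theta^{(2)}$ when $\gamma$ is free. Such fits exist whenever $y\ne\tilde\theta$ (Section S5). If $y=\tilde\theta$, both predictors are defined to be $y$.

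## 3 An example

The following elementary example shows that the normal working model leaves room for improvement. Let $p=0$ and $K,n\to\infty$. Half of the groups have size $n^2$ and effect zero. The others have size $n$ and effects $\pm M\sigma/\sqrt n$ in equal numbers, where $M$ is fixed.

Fit the normal model by ML over $h\ge0$. Comparison with $\delta_0$ gives
$$
\sum_k\log(1+\hat hn_k)\le\hat R^{-1}\sum_kn_k\bar y_k^2=O_{\rm P}(K),
$$
since $\hat R\ge\sigma^2-o_{\rm P}(1)$, as shown in Section S1. Thus $\hat hn^2=O_{\rm P}(1)$ and $\hat hn=o_{\rm P}(1)$. In the small groups, the EBLUP is therefore a common constant plus $o_{\rm P}(1)\bar y_k$. Its total squared error is at least $\{M^2/2-o_{\rm P}(1)\}\sigma^2K$, and since $M$ is arbitrary, $I\to\infty$.

Here $\mathcal H=\log2$, so Theorem 3 below gives $I(\hat\theta^{(1)})=O(1)$. A better working distribution removes the problem in this design. Theorems 1 and 2 show that none removes it in all designs.

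## 4 Asymptotic theory

We use two regularity conditions.

*A1.* The errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$.

*A2.* The entries of $X$ are bounded, and $\liminf\lambda_{\min}(N^{-1}X_w'X_w)>0$. This is void if $p=0$.

Condition *A2* is the design condition of SZJ. We assume neither normal errors nor $n_*\to\infty$. By (1), $\mathcal H\to\infty$ implies $K\to\infty$ and $K/N\to0$.

### 4.1 Lower bound for arbitrary working distributions

**Theorem 1.** Assume *A1*, *A2*, $\mathcal H\to\infty$ and $\mathcal V={\rm col}(X)$. For every $\delta>0$ there are effects $\alpha^*$, with $\max_k|\alpha_k^*|\le\sigma\sqrt{2/\mathcal H}$, such that under $\theta=Z\alpha^*$ every likelihood-based predictor satisfies
$$
{\rm P}\{|\hat\theta-\theta|^2\ge(2-\delta)\sigma^2K\mathcal H\}\to1.
$$
In particular, $\liminf I(\hat\theta)/\mathcal H\ge2$.

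The proof is in Section S2. The same $\alpha^*$ defeats all of these predictors. Its entries tend to zero, so bounding the group effects does not help.

### 4.2 Lower bound with additional fixed or random effects

Let
$$
\kappa=1-(\log2)^2=0.5195\ldots
$$

**Theorem 2.** Assume *A1*, $\mathcal H\to\infty$ and $\dim\mathcal V\le K/\log^2K$. For every $\delta>0$ there are effects $\alpha^*$, with $\max_k|\alpha_k^*|\le\sigma\sqrt{2/\mathcal H}$, such that under $\theta=Z\alpha^*$ every likelihood-based predictor satisfies
$$
{\rm P}\{|\hat\theta-\theta|^2\ge(2\kappa-\delta)\sigma^2K\mathcal H\}\to1.
$$
In particular, $\liminf I(\hat\theta)/\mathcal H\ge2\kappa$.

The proof is in Sections S3 and S4. Only the dimension of $\mathcal V$ is restricted. It may contain main effects, low-order interactions, group means of covariates and functions of the group size.

### 4.3 Attainment of the bounds

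**Theorem 3.** Assume *A1*, *A2* and $K/N\to0$. Then
$$
I(\hat\theta^{(1)})\le2\mathcal H+O(1+\sqrt{\mathcal H}),\qquad
I(\hat\theta^{(2)})\le2\kappa\mathcal H+O(1+\sqrt{\mathcal H}).
$$
If $\mathcal H\to\infty$, both predictors are likelihood-based. Consequently $I(\hat\theta^{(1)})/\mathcal H\to2$ and $I(\hat\theta^{(2)})/\mathcal H\to2\kappa$.

The proof is in Section S5. By (1), the expected averaged squared error of either predictor tends to zero, uniformly in $(b,\alpha)$, as soon as $K/N\to0$. Singleton groups are allowed.

The constants have the following informal explanation. Suppose that there are $e^{\mathcal H}$ equally common size classes. Each class sees $G$ on its own scale, and $G$ can devote mass of only about $e^{-\mathcal H}$ to a typical scale. Consider a group lying $z$ standard errors from the main cluster of $G$. In terms of $-2\log L$, it costs $z^2$ to absorb the group into that cluster and about $2\mathcal H$ to fit it separately. The likelihood thus acts like the loss $\min(z^2,2\mathcal H)$, and it erases effects of up to $\sqrt{2\mathcal H}$ standard errors.

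Additional regressors allow the cluster to be moved. The number $\kappa$ is the largest second moment of a distribution on $[-1,1]$ for which no shift reduces the mean of $\min(z^2,1)$.

## 5 Factorial designs

First take one factor with $J\to\infty$ levels, crossed with any balanced factors. Let the groups at level $i$ have size $3^{J+i}$. Different levels lie in different size classes, so
$$
\mathcal H=\log J=\log\log(N/K)+O(1).
$$
By (1), this is the largest possible value up to an additive constant. The optimal inflation among likelihood-based predictors is asymptotic to $2\log\log(N/K)$, or to $2\kappa\log\log(N/K)$ with additional effects. In this design $n_*\to\infty$, and the vector $\alpha^*$ of Theorem 1 involves only the main effect of the first factor.

Next take $q\to\infty$ fully crossed binary predictors, each with odds $3:1$ and with proportional cell counts. A group with $i$ predictors at their common level has size $n_*3^i$. Then $\mathcal H$ is the entropy of the Binomial$(q,1/2)$ distribution, namely $\frac12\log q+O(1)$. By Theorems 1 and 3, the optimal inflation is asymptotic to $\log q$.

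Now add all main effects and all interactions of order at most $q/3$, as fixed or random effects. By Hoeffding's inequality there are at most $e^{-q/18}K$ of them, so Theorem 2 applies. The inflation remains at least $\{\kappa-o(1)\}\log q$.

## 6 Discussion and concluding remark

The factor $\mathcal H$ grows very slowly. Theorem 3 is therefore a robustness guarantee for a nonparametric version of PMMP, and Theorems 1 and 2 mark the point beyond which this kind of modelling cannot go. The results are asymptotic and concern maximum risk. They say nothing about designs with $K$ close to $N$, such as the bone marrow data of SZJ, where $N=166$ and $K=130$.

Both restrictions on the predictor matter. Least squares is a limit of predictors (2) with increasingly diffuse working laws, so (3) cannot be dropped. For the same reason, our lower bounds are not claimed for the regularized predictor in the theorems of SZJ. That version imposes $\hat h\ge h_N$ with $h_Nn_*\to\infty$, which forces the weight on every group mean to tend to one. The bounds do cover the unregularized ML version in their Section 2.

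Exchangeability cannot be dropped either, since working variances proportional to $1/n_k$ lead to rules of James–Stein type. When $\mathcal H\to\infty$, a mixed model predictor with bounded inflation must give up exchangeability, violate (3), or use more than $K/\log^2K$ further effects.

## Supplementary Materials

In Sections S1–S4 we rescale so that $\sigma=1$ and fix $\eta\in(0,1/2)$. Constants there may depend on $\eta$.

### S1. Preliminaries

Let $\Pi$ be the projection onto $\mathcal V+{\rm col}(Z)$. This space has dimension at most $2K$, so $|\Pi\epsilon|^2=O_{\rm P}(K)$. Define
$$
\Psi(y;P,R)=R\log\frac{L(P,R)}{L(\delta_0,R)}=R\log\int\exp\Big\{\frac{y't-|t|^2/2}{R}\Big\}P(dt).
$$
This function is convex in $y$. With $(P,R)$ held fixed, its gradient is the predictor (2); this is Tweedie's formula (e.g., Efron 2011). By Jensen's inequality, $\Psi$ is nonincreasing in $R$.

*Verification of (3).* In case (a), $\Psi(y;\hat P,\hat R)\ge0$. With $S_0=|y-\Pi y|^2$,
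$$
L(P,R)=R^{-N/2}e^{-S_0/(2R)}\int e^{-|\Pi y-t|^2/(2R)}P(dt).
$$
This is strictly increasing on $0<R<S_0/N$. Hence $\hat R\ge S_0/N=1+o_{\rm P}(1)$, which requires only $K/N\to0$.

In case (b), restrict the integral to the ball. Since $|\Pi y|^2=O_{\rm P}(K\mathcal H)$,
$$
\Psi\ge-\hat R\,o(K\mathcal H)-\sqrt K\,|\Pi y|-K/2=-o_{\rm P}(K\mathcal H).
$$

The first lemma is a standard comparison. See Han and Niles-Weed (2024) for much finer ones.

**Lemma 1.** If $a_1,\dots,a_K$ are exchangeable and $g_k\ge0$, then
$$
{\rm E}\prod_kg_k(a_k)\le e^K\sup_G\prod_k\int g_k\,dG.
$$

*Proof.* Average the product over all permutations of the $a_k$. The average is at most
$$
\frac1{K!}\prod_k\sum_ig_k(a_i)=\frac{K^K}{K!}\prod_k\int g_k\,dG_a,
$$
where $G_a$ is the empirical distribution of $a$. Finally, $K^K/K!\le e^K$. ∎

For $\mu\in{\rm col}(Z)$, let $D(\mu)=\sup_P\Psi(\mu;P,1)\ge0$, the supremum being over all working laws.

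**Lemma 2.** Suppose that $|\mu|^2=O(K\mathcal H)$ and $D(\mu)=o(K\mathcal H)$. Under $\theta=(1-2\eta)\mu$, every likelihood-based predictor satisfies
$$
|\hat\theta-\theta|^2\ge(1-2\eta)^2|\mu|^2-o_{\rm P}(K\mathcal H).
$$

*Proof.* For $t\in\mathcal V+{\rm col}(Z)$ we have $\epsilon't\le\eta|t|^2/2+|\Pi\epsilon|^2/(2\eta)$. Since $y+\eta\mu=(1-\eta)\mu+\epsilon$,
$$
(y+\eta\mu)'t-\frac{|t|^2}2\le(1-\eta)\Big(\mu't-\frac{|t|^2}2\Big)+\frac{|\Pi\epsilon|^2}{2\eta}.
$$
With probability tending to one, $\hat R\ge1-\eta$. On this event,
$$
\Psi(y+\eta\mu;\hat P,\hat R)\le\Psi(y+\eta\mu;\hat P,1-\eta)\le D(\mu)+\frac{|\Pi\epsilon|^2}{2\eta}.
$$
Convexity and (3) now give
$$
\eta\,\mu'\hat\theta\le\Psi(y+\eta\mu;\hat P,\hat R)-\Psi(y;\hat P,\hat R)\le o_{\rm P}(K\mathcal H).
$$
The claim follows from $|\hat\theta-\theta|^2\ge|\theta|^2-2\theta'\hat\theta$. ∎

Write $\bar n=N/K$. Let $A$ consist of the groups whose class $j$ satisfies
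$$
\mathcal H\log(1/\pi_j)\le e^j\le\bar n/(e\mathcal H).
$$
Then
$$
\mathcal H\ell_k\le n_k\le\bar n/\mathcal H,\qquad k\in A.\tag{5}
$$
A class violating the first inequality has $\pi_j<\exp(-e^j/\mathcal H)$. Every class has $\pi_j\le\min(1,\bar ne^{-j})$, by Markov's inequality. Since $u\log(1/u)\le\sqrt u$ on $(0,1]$,
$$
\frac1K\sum_{k\notin A}\ell_k\le\sum_{j\ge0}e^{-e^j/(2\mathcal H)}+\sum_{j:\,e^j>\bar n/(e\mathcal H)}\min(1,\bar ne^{-j})^{1/2}=O(\log\mathcal H).
$$
Set $m_k=\{2(1-\eta)\ell_k\}^{1/2}$ for $k\in A$, and $m_k=0$ otherwise. Then
$$
\sum_km_k^2=\{2(1-\eta)+o(1)\}K\mathcal H,\qquad \frac{m_k}{\sqrt{n_k}}\le\sqrt{2/\mathcal H}.\tag{6}
$$

Finally, *A2* provides a constant $\rho\ge1$ such that, for large $N$,
$$
N(\bar x_k'c)^2\le\rho|X_wc|^2\qquad\text{for all }k\text{ and all }c\in\mathbb R^p.\tag{7}
$$

### S2. Proof of Theorem 1

Let $\mu$ equal $m_k/\sqrt{n_k}$ on group $k$. We show that $D(\mu)=O(K)$. The theorem then follows from Lemma 2 and (6), with $\eta$ small.

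Define $g_k(a)=\exp(m_k\tau-\tau^2/2)$ for $k\in A$, where $\tau=\sqrt{n_k}\,a$. Put $g_k=1$ for $k\notin A$. For $k\in A$ there are three cases.

- If $\tau\le0$, then $g_k\le1$.
- If $0<\tau\le1$, convexity gives $g_k\le1+\tau e^{m_k}\le1+2\tau e^{\ell_k}$, because $m_k\le\ell_k+1/2$.
- If $\tau>1$, then $m_k\tau\le\ell_k+(1-\eta)\tau^2/2$, so $g_k\le e^{\ell_k-\eta\tau^2/2}$.

Thus $g_k\le1+Ce^{\ell_k}\min(\tau,1/\tau)$ for $a>0$. The class of group $k$ has $Ke^{-\ell_k}$ members. Hence, for $a>0$,
$$
\frac1K\sum_kg_k(a)\le1+C\sum_j\ \sup_{ae^{j/2}\le\tau\le ae^{(j+1)/2}}\min(\tau,1/\tau)\le C_1,
$$
because the series decays geometrically on both sides of its largest term. The same bound holds for $a\le0$. By Lemma 1 and the arithmetic–geometric mean inequality, every exchangeable vector satisfies
$$
{\rm E}\prod_kg_k(a_k)\le(eC_1)^K.\tag{8}
$$

Now let $t=Xc+Za$, $\tau_k=\sqrt{n_k}\,a_k$, $\xi_k=\sqrt{n_k}\,\bar x_k'c$ and $\omega=\rho/\mathcal H$. By (5) and (7), $\sum_{k\in A}\xi_k^2\le\omega|X_wc|^2$. Therefore
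$$
|\mu-t|^2\ge\sum_{k\in A}\Big\{(m_k-\tau_k-\xi_k)^2+\frac{\xi_k^2}\omega\Big\}\ge\sum_{k\in A}\frac{(m_k-\tau_k)^2}{1+\omega}.
$$
It follows that
$$
\mu't-\frac{|t|^2}2\le\frac{\omega|\mu|^2}2+\frac1{1+\omega}\sum_k\log g_k(a_k).
$$
Jensen's inequality and (8) give $D(\mu)\le\rho K+K\log(eC_1)$. ∎

### S3. An extremal problem

Let $\lambda=\log2$ and $\varphi(x)=\min(x^2,1)$. Let $U$ have density $e^{|u|-1}$ on $\{1-\lambda\le|u|\le1\}$. Let $\nu$ be the measure with density $(\lambda/2)e^{|c|}$ on $(-\lambda,\lambda)$ and with an atom of mass $1-\lambda$ at each of $\pm\lambda$. Its total mass is $2-\lambda$.

**Lemma 3.**

(i) ${\rm E}U^2=\kappa$, and ${\rm E}\varphi(U-c)\ge\kappa$ for every real $c$.

(ii) $\int\{w^2-\varphi(w-c)\}\,\nu(dc)\ge w^2-\kappa$ for every real $w$.

Part (i) yields the lower bound, and part (ii) yields the matching upper bound.

*Proof.* (i) The function $\Gamma(c)={\rm E}\varphi(U-c)$ is even, and
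$$
\Gamma(0)={\rm E}U^2=2\int_0^\lambda(1-s)^2e^{-s}ds=1-\lambda^2.
$$
For $c\ge0$, we have $\Gamma'(c)=2{\rm E}\{(c-U)1_{(U>c-1)}\}$. If $c\le\lambda$, direct integration gives
$$
{\rm P}(U>c-1)=e^{-c},\qquad{\rm E}\{U1_{(U>c-1)}\}=ce^{-c},
$$
so $\Gamma'(c)=0$. If $\lambda\le c\le1$, the event is $\{U>0\}$ and $\Gamma'(c)=c-\lambda\ge0$. If $c\ge1$, then $\Gamma'(c)\ge0$ because $U\le1$.

(ii) We must show that $\Phi\ge-\kappa$, where
$$
\Phi(w)=(1-\lambda)w^2-\int\varphi(w-c)\,\nu(dc).
$$
This function is even and locally Lipschitz. As $\int(w-c)\,\nu(dc)=(2-\lambda)w$, for almost every $w>0$,
$$
\tfrac12\Phi'(w)=-w+\int_{c\le w-1}(w-c)\,\nu(dc).
$$
We evaluate the last integral on four ranges.

- For $w<1-\lambda$, it is zero.
- For $1-\lambda\le w\le1$, it equals $(1-\lambda)(w+\lambda)+\lambda(w+\lambda-1)=w$.
- For $1<w<1+\lambda$, the range $c\le0$ contributes $1+(w-1)(1-\lambda/2)$. The range $0<c\le w-1$ contributes at least $(w-1)\lambda/2$. The total is at least $w$.
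- For $w\ge1+\lambda$, it equals $(2-\lambda)w>w$.

So $\Phi$ is minimized at $w=1-\lambda$. There $|w-c|\le1$ on the support of $\nu$. Since $\int c^2\,\nu(dc)=2\lambda-2\lambda^2$,
$$
\Phi(1-\lambda)=-(1-\lambda)^2-(2\lambda-2\lambda^2)=-\kappa.\qquad∎
$$

### S4. Proof of Theorem 2

For $v\in\mathcal V$, a distribution $G$ and $|z|\le m_k$, define
$$
F_k(z;v,G)=\max\Big[\beta_k,\ \int\exp\Big\{-\tfrac12\big(z-\sqrt{n_k}(\bar v_k+a)\big)^2\Big\}G(da)\Big],
$$
where $\beta_k=e^{-m_k^2/2}$. Note that $\beta_k\ge K^{-(1-\eta)}$ and $-\ell_k\le\log F_k\le0$. Let $U_1,\dots,U_K$ be independent copies of $U$.

**Lemma 4.** Uniformly over nonrandom $(v,G)$,
$$
\sum_k{\rm E}\log F_k(m_kU_k;v,G)\le-\frac\kappa2\sum_km_k^2+O(K\sqrt{\mathcal H}).
$$

*Proof.* Groups with $m_k=0$ contribute zero, so consider $m_k>0$. Put $\tau=\sqrt{n_k}(\bar v_k+a)$ with $a\sim G$. Cover $[-2m_k,2m_k]$ by at most $4m_k+1$ consecutive half-open unit intervals. Call an interval *heavy* if it contains $\tau$ with probability at least $\beta_k/(4m_k+1)$. Call group $k$ *split* if it has two nonadjacent heavy intervals.

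*Groups that are not split.* All heavy intervals lie in some $[c-1,c+1]$, where $c$ does not depend on $z$. The other intervals contribute at most $\beta_k$ to the integral, and so does the region $|\tau|>2m_k$. Hence
$$
F_k(z;v,G)\le3\exp\big[-\tfrac12\min\{(|z-c|-1)_+^2,\ m_k^2\}\big].
$$
The function $x\mapsto\min(x^2,m_k^2)$ is $2m_k$-Lipschitz. By Lemma 3(i),
$$
{\rm E}\log F_k\le-\frac{m_k^2}2{\rm E}\varphi(U-c/m_k)+m_k+\log3\le-\frac{\kappa m_k^2}2+m_k+\log3.
$$
Moreover, $\sum_km_k\le K\sqrt{2\mathcal H}$.

*Split groups.* As $\log F_k\le0$, it suffices to show that $\sum_{k\ \rm split}\ell_k=O(K)$. We use the familiar fact that a few points on a line determine only a few distance scales.

Fix an integer $r\ge1$ and consider the classes with $r-1\le\log(1/\pi_j)<r$. In these classes $4m_k+1\le7\sqrt r$. Let $J_r=\lceil14\sqrt r\,e^{(1-\eta)r}\rceil$. A heavy interval corresponds to an interval of $a$ with $G$-probability at least $2/J_r$. Such an interval contains one of the quantiles $G^{-1}(i/J_r)$, $1\le i<J_r$.

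If class $j$ has a split group, two of these quantiles are therefore at a distance between $e^{-(j+1)/2}$ and $7\sqrt r\,e^{-j/2}$. The largest gap $\Delta$ between consecutive quantiles in that range satisfies
$$
e^{-(j+1)/2}/J_r\le\Delta\le7\sqrt r\,e^{-j/2}.
$$
There are fewer than $J_r$ gaps, and each is compatible with $O(r)$ values of $j$. So $O(r^{3/2}e^{(1-\eta)r})$ of the classes under consideration have a split group. Each contributes at most $Kre^{1-r}$ to $\sum\ell_k$. Summing over $r$ gives
$$
\sum_{k\ \rm split}\ell_k\le CK\sum_{r\ge1}r^{5/2}e^{-\eta r}=O(K).\qquad∎
$$

We next find one realization of the $U_k$ that works for all $(v,G)$.

*Step 1: reduction to finitely many atoms.* Let $J=\lceil K^{1-\eta}\rceil$, and let $G_J$ be uniform on the points $a_i=G^{-1}\{(i-1/2)/J\}$, $1\le i\le J$. The probabilities that $G$ and $G_J$ give to any interval differ by at most $1/J$. The integrand in $F_k$ takes values in $[0,1]$, and its upper level sets are intervals. So the integral changes by at most $1/J\le\beta_k$, and
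$$
F_k(z;v,G)\le2F_k(z;v,G_J).
$$

*Step 2: reduction to a finite family.* The numbers $\tau_{ki}=\sqrt{n_k}(\bar v_k+a_i)$ are linear in $(v,a_1,\dots,a_J)$, which ranges over a space of dimension $d=\dim\mathcal V+J$. Call two parameter points equivalent if they satisfy the same inequalities among
$$
\tau_{ki}\le s/K,\qquad k\le K,\quad i\le J,\quad s\in\mathbb Z,\quad|s|\le K^2.
$$
At equivalent points, the two values of $\tau_{ki}$ either differ by at most $1/K$ or both have absolute value at least $K$. Since $|z|\le\sqrt{2\log K}$, the integrals differ by at most $1/K\le\beta_k$ for large $K$. The values of $F_k$ therefore differ by a factor of at most 2.

A collection of $M$ affine inequalities in $d$ variables has at most $(M+1)^{d+1}$ patterns of truth values (Sauer 1972, Dudley 1978). Here $M\le3K^4$ and $d=O(K/\log^2K)$. Choose one representative from each equivalence class. This gives a nonrandom family $\mathcal F$ with $\log|\mathcal F|=O(K/\log K)$ such that, whenever all $|z_k|\le m_k$,
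$$
\sup_{v,G}\sum_k\log F_k(z_k;v,G)\le K\log4+\max_{\mathcal F}\sum_k\log F_k(z_k;v,G).\tag{9}
$$

*Step 3: choice of the effects.* We have $\sum_k\ell_k^2\le K\mathcal H\log K$. Take $z_k=m_kU_k$. By Hoeffding's inequality, each sum on the right of (9) exceeds its mean by $K\mathcal H^{3/4}$ with probability at most $\exp(-2K\sqrt{\mathcal H}/\log K)$. The union bound over $\mathcal F$ tends to zero.

Also, $\sum_kz_k^2$ has mean $\kappa\sum_km_k^2$ and variance at most $4K\mathcal H\log K$. By Lemma 4 and Chebyshev's inequality, we can thus fix numbers $|z_k|\le m_k$ with
$$
\sum_kz_k^2=\kappa\sum_km_k^2+o(K\mathcal H),\qquad
\sup_{v,G}\sum_k\log F_k(z_k;v,G)\le-\frac12\sum_kz_k^2+o(K\mathcal H).\tag{10}
$$

Let $\mu$ equal $z_k/\sqrt{n_k}$ on group $k$. For $t=v+Za$, discarding the within-group part of $|\mu-t|^2$ gives
$$
\mu't-\frac{|t|^2}2\le\frac12\sum_kz_k^2-\frac12\sum_k\{z_k-\sqrt{n_k}(\bar v_k+a_k)\}^2.
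$$
Apply Lemma 1 conditionally on $v$, and then (10), to obtain $D(\mu)=o(K\mathcal H)$. By (6) and (10), $|\mu|^2=\{2\kappa(1-\eta)+o(1)\}K\mathcal H$. Lemma 2, with $\eta$ small, completes the proof. ∎

### S5. Proof of Theorem 3

Let $S=|y-\tilde\theta|^2$, and let $\tilde b$ be the least squares slope. If $S=0$, the bound (15) below is trivial, so assume $S>0$. Put $u_k=\bar y_k-\bar x_k'b-\gamma\sqrt{\ell_k/n_k}$. The log-likelihood of (4) is
$$
-\frac N2\log R-\frac{S+|X_w(b-\tilde b)|^2}{2R}+\sum_k\log f_k,\qquad f_k=\int e^{-n_k(u_k-a)^2/(2R)}G(da).
$$
As $f_k\le1$, it is bounded above, and for fixed $(\gamma,G)$ it attains its maximum in $(b,R)$. Starting from a near maximizer and maximizing over $(b,R)$ therefore produces a fit of the required kind.

Evaluate all quantities at the fit. Let ${\rm E}_k$ denote expectation under the working posterior of $a_k$, and put
$$
W_k=\sqrt{n_k/\hat R}\,(u_k-a),\qquad Q_k={\rm E}_kW_k^2.
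$$
As is customary for the NPMLE (e.g., Lindsay 1995), we compare the fit with perturbations of itself. Suppose that a change of $(\hat\gamma,\hat G)$ replaces each $f_k$ by $f_k^*\ge\int e^{-\psi_k(W_k)/2}\,d\hat G$. By Jensen's inequality, $2\log(f_k^*/f_k)\ge{\rm E}_k\{W_k^2-\psi_k(W_k)\}$. Near maximality then gives
$$
\sum_k{\rm E}_k\{W_k^2-\psi_k(W_k)\}\le K.\tag{11}
$$
We use three perturbations.

*First perturbation.* Convolve $\hat G$ with $N(0,\hat RK/N)$. With $r_k=n_kK/N$, this gives $\psi_k(w)=w^2/(1+r_k)+\log(1+r_k)$. Since $\sum_kr_k=K$, (11) yields
$$
\sum_k\frac{r_k}{1+r_k}Q_k\le2K.\tag{12}
$$

*Second perturbation.* Let $g=1+\mathcal H$, and replace $\hat G$ by
$$
G^*=\sum_j\pi_j\,\hat G*N(0,\hat Rge^{-j}).
$$
For group $k$, keep only the term $j=j(k)$. As $1\le n_ke^{-j}<e$, we may take
$$
\psi_k(w)=2\ell_k+\frac{w^2}{1+g}+\log(1+eg).
$$
By (11), both predictors satisfy
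$$
\frac1K\sum_kQ_k\le\Big(1+\frac1g\Big)\{2\mathcal H+1+\log(1+eg)\}\le2\mathcal H+C\log(2+\mathcal H).\tag{13}
$$

*Third perturbation, for $\hat\theta^{(2)}$ only.* Let $s_k=\sqrt{2\ell_k}$ and $|c|\le\log2$. Replace $\hat G$ by $(\hat G+G^*)/2$ and $\hat\gamma$ by $\hat\gamma+c\sqrt{2\hat R}$. The latter change turns $W_k$ into $W_k-cs_k$. Keeping the larger of the two kernels at each point, we may take
$$
\psi_k(w)=\min\{(w-cs_k)^2,s_k^2\}+\frac{(w-cs_k)^2}{1+g}+\log\{4(1+eg)\}.
$$
By (13), $\sum_k{\rm E}_k(W_k-cs_k)^2\le CKg$. Hence (11) gives
$$
\sum_k{\rm E}_k\big[W_k^2-\min\{(W_k-cs_k)^2,s_k^2\}\big]\le CK\log(2+\mathcal H).
$$
Integrate this with respect to $\nu(dc)$. By Lemma 3(ii) with $w=W_k/s_k$, the $k$th term integrates to at least $Q_k-\kappa s_k^2$. This also holds when $s_k=0$, as $\nu$ has mass greater than one. Therefore
$$
\frac1K\sum_kQ_k\le2\kappa\mathcal H+C\log(2+\mathcal H).\tag{14}
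$$

*The slope.* Put $T=|X_w(\hat b-\tilde b)|^2$ and $d_k=\sqrt{\hat R}\,{\rm E}_kW_k$, so that $d_k^2\le\hat RQ_k$. The likelihood equation for $b$ is
$$
X_w'X_w(\hat b-\tilde b)=\sum_k\sqrt{n_k}\,\bar x_kd_k.
$$
Multiplying by $(\hat b-\tilde b)'$ and using (7) gives $T\le(\rho T/K)^{1/2}\sum_k\sqrt{r_k}\,|d_k|$. By the Cauchy–Schwarz inequality and (12),
$$
T\le\frac\rho K\Big\{\sum_k(1+r_k)\Big\}\Big\{\sum_k\frac{r_kd_k^2}{1+r_k}\Big\}\le4\rho K\hat R.
$$

*The variance and the risk.* Let $Y=T+\hat R\sum_kQ_k$. The likelihood equation for $R$ is $N\hat R=S+Y$. Let $B$ be $4\rho$ plus the right side of (13) for $\hat\theta^{(1)}$, or of (14) for $\hat\theta^{(2)}$. Then $Y\le KB\hat R$.

By (1) and $K/N\to0$, we have $KB^2/N\to0$. Splitting $\hat\theta-\tilde\theta$ into its within-group and between-group parts gives, for large $N$,
$$
|\hat\theta-\tilde\theta|^2=T+\sum_kd_k^2\le Y\le\frac{SKB}{N-KB}.\tag{15}
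$$
For every $(b,\alpha)$, we have ${\rm E}S\le N\sigma^2$ and ${\rm E}|\tilde\theta-\theta|^2=(K+p)\sigma^2$. Minkowski's inequality now yields
$$
I(\hat\theta)^{1/2}\le1+\{B+o(1)\}^{1/2},
$$
which proves both risk bounds.

Finally, $S/N\le\hat R\le S/(N-KB)$, so $\hat R\to\sigma^2$ in probability. The log-likelihood ratio in (3) is at least $-K/2$, and ${\rm P}(S=0)\to0$. Both predictors are therefore likelihood-based when $\mathcal H\to\infty$. Theorem 1 applies to $\hat\theta^{(1)}$, and Theorem 2 applies to $\hat\theta^{(2)}$ with $\dim\mathcal V\le p+1$. This gives the two limits. ∎
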